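# A short proof that homogeneous Sinkhorn divergences characterize convergence, with applications to Optimal Transport with Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacombe introduced a homogeneous entropic regularization of unbalanced Optimal Transport. His main result is that the associated Sinkhorn divergence is continuous and positive definite, and that for Optimal Transport with Boundary it defines the same convergence as the unregularized cost. We give a short, self-contained proof of this result. It uses no strong duality theorem, no optimal potentials between two distinct measures, and no stability theory for potentials. Instead, we parametrize probability measures by an explicit map, in terms of which the self-transport cost has a closed form. Definiteness follows from the monotonicity of this map, and convergence from its continuity. A single argument covers every entropy function, the boundary model and the null measure.

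## 1 Introduction

Optimal Transport (OT), in the formulation of Kantorovich [8], compares two measures of equal mass through the cheapest way of moving one onto the other. Unbalanced models allow different masses, either by penalizing the marginals [11] or, as proposed by Figalli and Gigli [7], by letting the boundary of the domain absorb and emit mass. Adding an entropic term makes these problems much easier to solve numerically [3, 2], but transporting a measure to itself is then no longer free. Subtracting the self-transport costs gives the *Sinkhorn divergence*. Feydy et al. [6] proved that it is positive definite and metrizes the weak convergence of probability measures. Séjourné et al. [12] extended this theory to unbalanced transport.

Lacombe [9] observed that the usual entropic term can make optimal plans depend on the unit of mass, and replaced it by a homogeneous one. His main result is that the new divergence remains continuous and positive definite, and that it is consistent with the Figalli–Gigli cost $\mathrm{FG}$:

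$$\mathrm{SkFG}_\varepsilon(\alpha_n,\alpha)\to0\iff \mathrm{FG}(\alpha_n,\alpha)\to0 .$$

The proof in [9] relies on the dual theory of [12]: strong duality, existence of optimal potentials, their characterization as fixed points, and their uniform convergence when the measures vary. These results are invoked for three particular marginal penalties, and have to be adapted for the boundary model. The null measure needs a further argument. The purpose of this work is to show that this theory can be bypassed.

### Outline and Contributions

- Section 2 fixes notation and writes the two models of [9] as a single minimization problem.
- Section 3 proves homogeneity, positive definiteness, the characterization of convergence, and continuity. The central step is Proposition 3.3, which concerns an explicit map $T$. One minimization and one derivative show that $T$ reaches every probability measure. Its monotonicity along rays settles the equality case.
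- Section 4 deduces the theorem on OT with boundary.

Several ingredients come from earlier work. Bounding the divergence from below by a kernel norm, using self-transport potentials, is the idea of [12, §4.4] and [9]. In the balanced case, our change of variables is implicit in [6, Prop. 3], and Lavenant et al. [10, Thm. 4.8] show that it is a homeomorphism with an explicit inverse. Our continuity argument is a damped version of the *shadow* of Eckstein and Nutz [5]. None of these results is assumed below. Statement numbers in [9], and our comments on its proofs, refer to the arXiv version of January 2022.

## 2 Background

### 2.1 Preliminary definitions and notation

Let $\mathcal X$ be a compact metric space. We write $\mathcal M(\mathcal X)$ for the finite non-negative Borel measures, $\mathcal P(\mathcal X)$ for the probability measures, $m(\mu)=\mu(\mathcal X)$, and $\langle f,\mu\rangle=\int f\,d\mu$. Weak convergence is denoted by $\xrightarrow{w}$. Every sequence of bounded mass has a weakly convergent subsequence.

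Fix $\varepsilon>0$ and a continuous symmetric cost $c\ge0$. Put $K=e^{-c/\varepsilon}$ and $\kappa=\min K>0$, and define

$$K\mu(x)=\int K(x,y)\,d\mu(y),\qquad \langle\mu,\nu\rangle_K=\langle K\mu,\nu\rangle,\qquad \|\mu\|_K^2=\langle\mu,\mu\rangle_K .$$

As in [9], we assume that $K$ is *positive definite*: $\|\mu\|_K^2>0$ for every non-zero signed measure $\mu$. For non-negative measures,

$$\kappa\, m(\mu)\le K\mu\le m(\mu),\qquad\qquad \mu_n\xrightarrow{w}\mu\ \Longrightarrow\ K\mu_n\to K\mu\ \text{ uniformly}. \tag{2.1}$$

The implication holds because the $K\mu_n$ are equicontinuous and converge pointwise. In particular, $\langle\cdot,\cdot\rangle_K$ is weakly continuous on $\mathcal M(\mathcal X)^2$.

An *entropy function* is a convex, lower semicontinuous $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$. For a Lebesgue decomposition $p=rq+p^\perp$, set

$$D_\varphi(p|q)=\int\varphi(r)\,dq+m(p^\perp)\lim_{z\to\infty}\frac{\varphi(z)}{z},$$

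with $0\cdot\infty=0$. The function $\eta(z)=z\log z-z+1$ gives $D_\eta=\mathrm{KL}$. From $\eta(z)\ge az-(e^a-1)$ we get, for every bounded measurable $F$,

$$\mathrm{KL}(p|q)\ge\langle F,p\rangle-\langle e^F-1,q\rangle,\qquad\text{with equality if }p=e^Fq. \tag{2.2}$$

We quote two classical results. They are used only in Section 3.3 and in the appendix.

- *Lower semicontinuity* [11, Cor. 2.9]. The map $(p,q)\mapsto D_\varphi(p|q)$ is jointly weakly lower semicontinuous.
- *Skorokhod representation* [1, Thm. 6.7]. If $\rho_n\xrightarrow{w}\rho$ in $\mathcal P(\mathcal X)$, there are random variables $X_n\sim\rho_n$ and $X\sim\rho$ on a common probability space with $X_n\to X$ almost surely.

### 2.2 The homogeneous model

The marginal penalty is specified by an entropy function $\varphi$ and a weight $w$ on $\mathcal X$. We consider two cases.

- **(H)** $w\equiv1$, and $\varphi$ is any entropy function.
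- **(B)** $w\ge0$ is continuous, $\varphi(z)=1-z$ on $[0,1]$, and $\varphi=+\infty$ on $(1,\infty)$.

Throughout, we write

$$\alpha=s^2\rho,\qquad\beta=t^2\sigma,\qquad s,t\ge0,\qquad\rho,\sigma\in\mathcal P(\mathcal X),$$

where the probability measure is arbitrary if the mass is zero. For a plan $\pi\in\mathcal M(\mathcal X\times\mathcal X)$ with marginals $\pi_1,\pi_2$, the regularization term of [9] is

$$R(\pi|\alpha,\beta)=\tfrac12\mathrm{KL}(\pi|s^2\rho\otimes\sigma)+\tfrac12\mathrm{KL}(\pi|t^2\rho\otimes\sigma)=\mathrm{KL}(\pi|st\,\rho\otimes\sigma)+\tfrac12(s-t)^2. \tag{2.3}$$

If $st>0$, the second equality follows by expanding the logarithms. If $st=0$, both expressions equal $(s^2+t^2)/2$ at $\pi=0$ and are infinite elsewhere.

**Definition 2.1.** For $\alpha,\beta\in\mathcal M(\mathcal X)$, set

$$
\begin{aligned}
C_{\alpha,\beta}(\pi)&=\langle c,\pi\rangle+D_\varphi(w\pi_1|\alpha)+D_\varphi(w\pi_2|\beta)+\varepsilon R(\pi|\alpha,\beta),\\
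\mathrm{OT}(\alpha,\beta)&=\inf_\pi C_{\alpha,\beta}(\pi),\\
\mathrm{Sk}(\alpha,\beta)&=\mathrm{OT}(\alpha,\beta)-\tfrac12\mathrm{OT}(\alpha,\alpha)-\tfrac12\mathrm{OT}(\beta,\beta).
\end{aligned}
$$

The self-transport costs are finite, as (3.4) will show. A plan of finite cost satisfies $\pi_1\ll\alpha$ and $\pi_2\ll\beta$, so the singular term in $D_\varphi$ does not affect these definitions.

Case (H) is the Homogeneous Unbalanced Regularized OT (HUROT) model of [9, §4]. Case (B) will give the boundary model. The null plan has cost

$$C_{\alpha,\beta}(0)=\big(\varphi(0)+\tfrac\varepsilon2\big)(s^2+t^2). \tag{2.4}$$

This is the value of $\mathrm{OT}(\alpha,\beta)$ when $st=0$, in agreement with the conventions of [9] for the null measure.

## 3 Positivity and convergence in the homogeneous model

**Theorem 3.1.** *In both cases (H) and (B), the following hold for measures in $\mathcal M(\mathcal X)$, including the null measure.*

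1. *$\mathrm{OT}$ and $\mathrm{Sk}$ are $1$-homogeneous. If $\pi$ is optimal for $(\alpha,\beta)$ and $\lambda>0$, then $\lambda\pi$ is optimal for $(\lambda\alpha,\lambda\beta)$.*
2. *$\mathrm{Sk}(\alpha,\beta)\ge0$, with equality if and only if $\alpha=\beta$.*
3. *If $\mathrm{Sk}(\alpha_n,\beta)\to0$, then $\alpha_n\xrightarrow{w}\beta$.*
4. *Assume that $\varphi(0)<\infty$ and that $\alpha,\beta$ give no mass to $\{w=0\}$. Then $\mathrm{OT}$ and $\mathrm{Sk}$ are jointly weakly continuous at $(\alpha,\beta)$. In particular, the converse of item 3 holds for such $\beta$.*

In case (H), this gives the homogeneity, continuity and positivity results of [9, Props. 4.3, 4.6, 4.8 and 4.11], without requiring $c$ to be Lipschitz. The condition $\varphi(0)<\infty$ is a standing assumption of [9]. Remark 3.6 treats continuity for balanced transport.

Item 1 is the identity $C_{\lambda\alpha,\lambda\beta}(\lambda\pi)=\lambda C_{\alpha,\beta}(\pi)$, which holds because scaling leaves $\rho$ and $\sigma$ unchanged. The rest of this section proves the other three items.

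### 3.1 An explicit parametrization of probability measures

For items 2 and 3, the marginal penalty enters through one scalar function. In case (H), it is the proximal operator of [2, 12] written in exponential coordinates.

**Lemma 3.2.** *There is a continuous function $U:\mathcal X\times(0,\infty)\to(0,\infty)$, non-increasing in its second variable, such that, with $u=U(x,h)$,*

$$r\mapsto\varphi(w(x)r)+\varepsilon r\log u\quad\text{is minimized over }[0,\infty)\text{ at }r=uh. \tag{3.1}$$

*Proof.* In case (B), take $U(x,h)=1/\max\{e^{-w(x)/\varepsilon},\,w(x)h\}$. The function in (3.1) is affine on its domain $\{r\ge0: w(x)r\le1\}$, which contains $uh$. Its slope is $\varepsilon\log u-w(x)\le0$. If the slope is negative, then $w(x)uh=1$, so $uh$ is the right endpoint of the domain.

In case (H), the function $r\mapsto\varphi(r)+\varepsilon r(\log(r/h)-1)$ is lower semicontinuous, coercive and finite at $1$, so it has a minimizer $r$. We have $r>0$: this is clear if $\varphi(0)=\infty$, and otherwise $\varphi\le\varphi(0)$ on $[0,1]$ while the second term is negative near $0$. The optimality condition $-\varepsilon\log(r/h)\in\partial\varphi(r)$ is exactly (3.1) for $u=r/h$.

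If $u,u'$ are obtained in this way from $h,h'$, adding the two inequalities given by (3.1) yields

$$(uh-u'h')(\log u-\log u')\le0 .$$

Thus $u>u'$ implies $1<u/u'\le h'/h$. Hence $u$ is a non-increasing and continuous function of $h$. ∎

For example, $U=1/h$ for balanced transport, and $U=h^{-1/(1+\varepsilon)}$ for the KL penalty. For non-zero $\mu\in\mathcal M(\mathcal X)$, define

$$T(\mu)=\frac{\mu}{U(\cdot,K\mu)} .$$

By (2.1), the map $T$ is weakly continuous on $\mathcal M(\mathcal X)\setminus\{0\}$.

**Proposition 3.3.**

*(a) There are constants $0<\delta\le\Delta$ such that every $\rho\in\mathcal P(\mathcal X)$ equals $T(\mu)$ for some $\mu$ with $\delta\le m(\mu)\le\Delta$.*

*(b) If $T(\mu)$ and $T(\nu)$ are probability measures and $s\mu=t\nu$ with $s,t\ge0$, then $s^2T(\mu)=t^2T(\nu)$.*

*Proof.* (a) Put $\delta=\min\{1,\min_xU(x,1)\}$ and $\Delta=\max_xU(x,\kappa\delta)$. On the closed set $S=\{\mu\in\mathcal M(\mathcal X):m(\mu)\ge\delta\}$ we have $K\mu\ge\kappa\delta$. Consider on $S$ the functional

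$$F(\mu)=\frac12\|\mu\|_K^2-\int_{\mathcal X}\int_{\kappa\delta}^{K\mu(x)}U(x,h)\,dh\,d\rho(x).$$

By (2.1), $F$ is weakly continuous and $F(\mu)\ge\frac\kappa2m(\mu)^2-\Delta m(\mu)$. It therefore has a minimizer $\mu\in S$.

Let $\nu=U(\cdot,K\mu)\rho$. Then $(1-\tau)\mu+\tau\nu\in S$ for small $\tau\ge0$. This is clear if $m(\mu)>\delta$. If $m(\mu)=\delta$, it holds because $K\mu\le1$, and hence $m(\nu)\ge\delta$. Differentiating $F$ along this segment at $\tau=0$ gives

$$0\le\langle\mu,\nu-\mu\rangle_K-\langle\nu,\nu-\mu\rangle_K=-\|\nu-\mu\|_K^2 .$$

So $\mu=\nu$. This says that $T(\mu)=\rho$, and it also gives $m(\mu)\le\Delta$.

(b) Since $\mu,\nu\ne0$, either $s=t=0$ or both are positive. In the second case we may assume $\lambda=t/s\ge1$. As $U$ is non-increasing,

$$T(\mu)=T(\lambda\nu)\ge\lambda T(\nu).$$

Comparing masses gives $\lambda=1$. Hence $s=t$ and $\mu=\nu$. ∎

The functional $F$ has the form of a regularized risk in kernel methods, and $\mu=\nu$ is the corresponding representer identity; see [13, Ch. 5].

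### 3.2 Positivity and convergence

We now derive the kernel bound of [12, 9] directly from the primal problem.

**Proposition 3.4.** *Let $\alpha=s^2\rho$ and $\beta=t^2\sigma$, where $\rho=T(\mu)$ and $\sigma=T(\nu)$ are probability measures. Then*

$$\mathrm{Sk}(\alpha,\beta)\ge\frac\varepsilon2\|s\mu-t\nu\|_K^2. \tag{3.2}$$

*Proof.* Put $f=\varepsilon\log U(\cdot,K\mu)$, so that $f$ is continuous and $\mu=e^{f/\varepsilon}\rho$. Put $r_0=e^{f/\varepsilon}K\mu$. By (3.1),

$$\psi:=\varphi(wr_0)+fr_0=\min_{r\ge0}\,\{\varphi(wr)+fr\}.$$

This Borel function is bounded. It is at least $fr_0$, and it is at most $f$ in case (H) and at most $1$ in case (B). Let $A=\langle\psi,\alpha\rangle+\varepsilon s^2/2$. Define $g$ and $B$ from $\nu$ and $\beta$ as $f$ and $A$ were defined from $\mu$ and $\alpha$.

Every plan $\pi$ of finite cost satisfies

$$
\begin{aligned}
D_\varphi(w\pi_1|\alpha)&\ge A-\tfrac\varepsilon2s^2-\langle f,\pi_1\rangle,\\
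D_\varphi(w\pi_2|\beta)&\ge B-\tfrac\varepsilon2t^2-\langle g,\pi_2\rangle,\\
\langle c,\pi\rangle+\varepsilon R(\pi|\alpha,\beta)&\ge\langle f,\pi_1\rangle+\langle g,\pi_2\rangle-\varepsilon st\langle\mu,\nu\rangle_K+\tfrac\varepsilon2(s^2+t^2).
\end{aligned}
$$

The first line comes from integrating $\varphi(wr)+fr\ge\psi$ against $\alpha$, with $r=d\pi_1/d\alpha$. The second is symmetric. The third is (2.3) combined with (2.2) for the function $(f(x)+g(y)-c(x,y))/\varepsilon$. Adding the three lines gives

$$\mathrm{OT}(\alpha,\beta)\ge A+B-\varepsilon st\langle\mu,\nu\rangle_K. \tag{3.3}$$

Now take $(t,\nu)=(s,\mu)$ and $d\pi=s^2K(x,y)\,d\mu(x)\,d\mu(y)$. Both marginals of $\pi$ equal $r_0\alpha$, so the first two lines are equalities. The third is the equality case of (2.2). The same applies to $\beta$, and therefore

$$\mathrm{OT}(\alpha,\alpha)=2A-\varepsilon s^2\|\mu\|_K^2,\qquad \mathrm{OT}(\beta,\beta)=2B-\varepsilon t^2\|\nu\|_K^2. \tag{3.4}$$

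Subtracting half of each from (3.3) gives (3.2). ∎

*Proof of Theorem 3.1, items 2 and 3.* By Proposition 3.3(a), the bound (3.2) applies to every pair of measures, so $\mathrm{Sk}\ge0$. If $\mathrm{Sk}(\alpha,\beta)=0$, then $s\mu=t\nu$, and Proposition 3.3(b) gives $\alpha=\beta$. Conversely, $\mathrm{Sk}(\alpha,\alpha)=0$ by definition.

Now suppose that $\mathrm{Sk}(\alpha_n,\beta)\to0$. Use Proposition 3.3(a) to write $\alpha_n=s_n^2T(\mu_n)$ and $\beta=t^2T(\nu)$. By (3.2), $\|s_n\mu_n-t\nu\|_K\to0$. Since $\|\mu_n\|_K\ge\sqrt\kappa\,\delta$, the sequence $(s_n)$ is bounded.

As $\delta\le m(\mu_n)\le\Delta$, every subsequence has a further subsequence along which $s_n\to s$ and $\mu_n\xrightarrow{w}\mu\ne0$. By continuity, $T(\mu)$ is a probability measure and $\|s\mu-t\nu\|_K=0$. Along this subsequence, Proposition 3.3(b) gives

$$\alpha_n=s_n^2T(\mu_n)\xrightarrow{w}s^2T(\mu)=t^2T(\nu)=\beta .$$

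Hence the whole sequence converges to $\beta$. ∎

**Remark 3.5.** In the equality case of [9, Prop. 4.8], the equality $m(\alpha)=m(\beta)$ is derived using the relation

$$2\,\mathrm{KL}(\pi|\alpha\otimes\beta)-\mathrm{KL}(\pi|\alpha\otimes\alpha)-\mathrm{KL}(\pi|\beta\otimes\beta)=0$$

for a symmetric plan $\pi$. The left-hand side is in fact $-(m(\alpha)-m(\beta))^2$, and with this value the computation there no longer constrains the masses. Proposition 3.3(b) supplies this step.

### 3.3 Continuity

We transfer a plan to nearby measures along couplings, as in [5]. We also damp it slightly, so that the transferred densities stay in the domain of $\varphi$.

*Proof of Theorem 3.1, item 4.* It is enough to treat $\mathrm{OT}$. Let $\alpha_n=s_n^2\rho_n\xrightarrow{w}\alpha$ and $\beta_n=t_n^2\sigma_n\xrightarrow{w}\beta$, and write $C_n=C_{\alpha_n,\beta_n}$. It suffices to prove convergence along a subsequence of any given subsequence. We may therefore assume that $(s_n,t_n,\rho_n,\sigma_n)\to(s,t,\rho,\sigma)$, with $\alpha=s^2\rho$ and $\beta=t^2\sigma$.

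*Lower bound.* Choose plans $\gamma_n$ with $C_n(\gamma_n)\le\mathrm{OT}(\alpha_n,\beta_n)+1/n$. Their costs are bounded by (2.4), so their masses are bounded by (2.2) with $F=1$. Extract a subsequence with $\gamma_n\xrightarrow{w}\gamma$. Lower semicontinuity of each term gives

$$\liminf_n\mathrm{OT}(\alpha_n,\beta_n)\ge C_{\alpha,\beta}(\gamma)\ge\mathrm{OT}(\alpha,\beta).$$

*Upper bound.* If $st=0$, then $C_n(0)\to\mathrm{OT}(\alpha,\beta)$ by (2.4), and we are done. Otherwise, fix a plan $\pi$ with $C_{\alpha,\beta}(\pi)<\infty$.

Take Skorokhod representations $X_n\to X$ of $\rho_n\xrightarrow{w}\rho$ and $Y_n\to Y$ of $\sigma_n\xrightarrow{w}\sigma$, on the two factors of a product probability space. Let $\xi=\frac{d\pi}{d(\rho\otimes\sigma)}(X,Y)$. Almost surely $w(X)>0$ and $w(Y)>0$, so the variables

$$\theta_n=\min\Big\{\frac{s_n^2}{s^2},\frac{t_n^2}{t^2}\Big\}\cdot\min\Big\{1,\frac{w(X)}{w(X_n)},\frac{w(Y)}{w(Y_n)}\Big\}$$

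are uniformly bounded and tend to $1$ almost surely. Here a ratio with zero denominator is read as $+\infty$. Define a plan $\pi^n$ by

$$\langle G,\pi^n\rangle=\mathbb E[\theta_n\,\xi\,G(X_n,Y_n)].$$

By dominated convergence, $\langle c,\pi^n\rangle\to\langle c,\pi\rangle$.

For the first marginal, let $\mathbb E_2$ denote integration over the second factor, and put

$$Z=s^{-2}w(X)\,\mathbb E_2[\xi],\qquad Z_n=s_n^{-2}w(X_n)\,\mathbb E_2[\theta_n\xi].$$

Then $0\le Z_n\le Z$ and $Z_n\to Z$ almost surely. The density of $w\pi^n_1$ with respect to $\alpha_n$, evaluated at $X_n$, is $\mathbb E[Z_n|X_n]$. Jensen's inequality and dominated convergence give

$$D_\varphi(w\pi^n_1|\alpha_n)\le s_n^2\,\mathbb E\varphi(Z_n)\longrightarrow s^2\,\mathbb E\varphi(Z)=D_\varphi(w\pi_1|\alpha).$$

To justify the limit, note that $\varphi(Z)$ is integrable. On $[0,Z]$, the convex lower semicontinuous function $\varphi$ is bounded by $\varphi(0)+\varphi(Z)$, and is therefore continuous.

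The second marginal is symmetric. The same argument applies to the first KL term in (2.3): replace $\varphi$ by $\eta$, take $Z=\xi/s^2$ and $Z_n=\theta_n\xi/s_n^2$, and condition on $(X_n,Y_n)$. For the second KL term, use $t$ in place of $s$. Thus $\limsup_nC_n(\pi^n)\le C_{\alpha,\beta}(\pi)$, and taking the infimum over $\pi$ concludes the proof. ∎

**Remark 3.6.** In case (H) with $\varphi(0)=\infty$, as for balanced transport, the same proof gives continuity on the set of pairs of equal mass. When $s_n=t_n$ we have $Z_n=Z$ in all four terms, so $\varphi(0)$ plays no role. The null plan is replaced by $s_n^2\rho_n\otimes\sigma_n$, whose cost is at most $s_n^2\max c$.

## 4 Application to Optimal Transport with boundary

### 4.1 Definitions

Let $\Omega\subset\mathbb R^d$ be open and bounded. Take

$$\mathcal X=\overline\Omega,\qquad c(x,y)=|x-y|^2,\qquad w(x)=\operatorname{dist}(x,\partial\Omega)^2 .$$

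The Gaussian kernel $K$ is positive definite, since its Fourier transform is everywhere positive.

Let $\mathcal M^c(\Omega)$ be the set of non-negative Radon measures $\alpha$ on $\Omega$, possibly of infinite mass, for which $\hat\alpha=w\alpha$ is finite. The Figalli–Gigli cost is

$$\mathrm{FG}(\alpha,\beta)=\inf_\pi\int|x-y|^2\,d\pi .$$

The infimum is over *admissible* plans: non-negative Borel measures on $\overline\Omega\times\overline\Omega$ whose marginals, restricted to $\Omega$, are $\alpha$ and $\beta$.

We regard $\hat\alpha$ as a measure on $\mathcal X$ that gives no mass to $\{w=0\}=\partial\Omega$. For a sequence and a limit of this kind, weak convergence on $\mathcal X$ is equivalent to convergence against bounded continuous functions on $\Omega$. This follows from the portmanteau theorem, since open subsets of $\Omega$ are open in $\mathcal X$.

The regularized model of [9, §5.3] is case (B) applied to these weighted measures:

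$$\mathrm{FG}_\varepsilon(\alpha,\beta)=\mathrm{OT}(\hat\alpha,\hat\beta),\qquad \mathrm{SkFG}_\varepsilon(\alpha,\beta)=\mathrm{Sk}(\hat\alpha,\hat\beta).$$

Indeed, the spatially varying penalty used there is $(x,z)\mapsto\varphi(w(x)z)$, and plans of finite cost are concentrated on $\Omega\times\Omega$.

### 4.2 Consistency of the regularized model

**Theorem 4.1** ([9, Props. 5.7 and 5.8]). *On $\mathcal M^c(\Omega)$, including the null measure, the following hold.*

1. *$\mathrm{FG}_\varepsilon$, $\mathrm{SkFG}_\varepsilon$ and the optimal plans are $1$-homogeneous.*
2. *If $\hat\alpha_n\xrightarrow{w}\hat\alpha$ and $\hat\beta_n\xrightarrow{w}\hat\beta$, then $\mathrm{FG}_\varepsilon(\alpha_n,\beta_n)\to\mathrm{FG}_\varepsilon(\alpha,\beta)$.*
3. *$\mathrm{SkFG}_\varepsilon(\alpha,\beta)\ge0$, with equality if and only if $\alpha=\beta$.*
4. *One has*

$$\mathrm{SkFG}_\varepsilon(\alpha_n,\alpha)\to0\iff\hat\alpha_n\xrightarrow{w}\hat\alpha\iff\mathrm{FG}(\alpha_n,\alpha)\to0 . \tag{4.1}$$

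*Proof.* The map $\alpha\mapsto\hat\alpha$ commutes with scaling. It is injective because $w>0$ on $\Omega$, and its values give no mass to $\{w=0\}$. Theorem 3.1 in case (B) therefore gives items 1–3 and the first equivalence in (4.1).

The second equivalence does not involve the regularization. It is known [7, 4] and is quoted in [9]. A direct proof is included in the appendix. ∎

**Remark 4.2.** On the open set $\Omega$, a bound on $m(\hat\alpha_n)$ does not by itself give the compactness invoked in [9], since mass may escape to the boundary. This is why we work on $\overline\Omega$. The proof in Section 3.2 makes no assumption on the cluster points, so it also rules out this escape.

## 5 Discussion

The table shows what replaces each step of the earlier proof.

| Step | In [9], building on [12] | Here |
|---|---|---|
| Self-transport cost | Strong duality, dual attainment, reduction to symmetric potentials | One minimization and an explicit plan |
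| Equality case | Fixed-point characterization and comparison of three optimal plans | $T(\lambda\mu)\ge\lambda T(\mu)$ for $\lambda\ge1$ |
| $\mathrm{Sk}\to0$ implies convergence | Continuity of the cost and bounds on potentials | Continuity of $T$ |
| Continuity of the cost | Uniform convergence of potentials, with separate proofs at the null measure | Lower semicontinuity and Jensen's inequality |
| Boundary model | Adaptation of the preceding steps | One formula for $U$ |

The dual problem between distinct measures and the Sinkhorn algorithm remain the tools for computing the divergence. We have not revisited them, since Theorems 3.1 and 4.1 do not depend on them.

Our proof uses the compactness of $\mathcal X$, notably through $\kappa>0$. A natural next question is whether the parametrization by $T$ extends to unbounded domains, such as the half-plane on which persistence diagrams are defined.

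## References

[1] P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.

[2] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.* 87, 2018.

[3] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

[4] V. Divol, T. Lacombe. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. *J. Appl. Comput. Topol.* 5, 2021.

[5] S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54, 2022. arXiv:2110.06798.

[6] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019. arXiv:1810.08278.

[7] A. Figalli, N. Gigli. A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. *J. Math. Pures Appl.* 94, 2010.

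[8] L. Kantorovich. On the translocation of masses. *Dokl. Akad. Nauk SSSR* 37, 1942.

[9] T. Lacombe. An homogeneous unbalanced regularized optimal transport model with applications to optimal transport with boundary. arXiv:2201.02082, 2022. Also in *AISTATS*, PMLR 206, 2023.

[10] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini. The Riemannian geometry of Sinkhorn divergences. *Ann. Inst. H. Poincaré C* 43, 2026. Numbering from arXiv:2405.04987.

[11] M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211, 2018.

[12] T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé, G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958.

[13] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

## A Delayed proofs

*Proof of the second equivalence in (4.1).* Suppose that $\mathrm{FG}(\alpha_n,\alpha)\to0$, and let $g$ be Lipschitz on $\overline\Omega$. The function $G=g\sqrt w$ is Lipschitz and vanishes on $\partial\Omega$. For an admissible plan $\pi$, apply the triangle inequality in $L^2(\pi)$ to $G(x)$ and $G(y)$. Taking the infimum over $\pi$ gives

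$$\big|\langle g^2,\hat\alpha_n\rangle^{1/2}-\langle g^2,\hat\alpha\rangle^{1/2}\big|\le\operatorname{Lip}(G)\,\mathrm{FG}(\alpha_n,\alpha)^{1/2}\to0 .$$

Since $4g=(g+1)^2-(g-1)^2$, it follows that $\langle g,\hat\alpha_n\rangle\to\langle g,\hat\alpha\rangle$ for every Lipschitz $g$. Hence $\hat\alpha_n\xrightarrow{w}\hat\alpha$.

Conversely, suppose that $\hat\alpha_n=s_n^2\rho_n\xrightarrow{w}\hat\alpha=s^2\rho$. If $s=0$, sending all mass to nearest boundary points gives $\mathrm{FG}(\alpha_n,0)\le s_n^2\to0$. Otherwise, take a Skorokhod representation $X_n\to X$ of $\rho_n\xrightarrow{w}\rho$, and set

$$\zeta_n=\min\Big\{\frac{s_n^2}{w(X_n)},\frac{s^2}{w(X)}\Big\},\qquad H_n=w(X_n)+w(X)-|X_n-X|^2 .$$

The law of $(X_n,X)$, weighted by $\zeta_n\mathbf 1_{\{H_n>0\}}$, has marginals at most $\alpha_n$ and $\alpha$. Complete it to an admissible plan by matching the remaining mass with nearest boundary points. Computing the cost of this plan gives

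$$\mathrm{FG}(\alpha_n,\alpha)\le s_n^2+s^2-\mathbb E[\zeta_n\max(H_n,0)].$$

The integrand is non-negative and tends to $2s^2$ almost surely. Fatou's lemma gives $\mathrm{FG}(\alpha_n,\alpha)\to0$. ∎
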